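\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,bm}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{definition}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rmk}[thm]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\G}{\mathcal G}
\newcommand{\one}{\mathbf 1}
\newcommand{\ba}{\bm\alpha}

\title{Limits of approximate Nash equilibria in relative consumption--investment games with jump risk and common noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A mean field equilibrium is commonly justified by showing that it yields approximate Nash equilibria. We ask which other strategies pass this test in the $N$-agent game of Jiang, Li, Wei and Zheng, with open-loop controls, bounded portfolios, power utilities with exponents in $(0,1)$ and positive competition weights. For fixed $N$ we find all joint limits of strategies and finite payoffs as the Nash error vanishes, provided that an explicit preference index $\kappa_i$ differs from one for each agent. An agent with $\kappa_i>1$ plays a best response in the limit. An agent with $\kappa_i<1$, and there always is one, need only satisfy an Euler inequality. When risk aversion and competition weight are common to all agents, arbitrary strategies of $N-1$ agents can be approximated by equilibria with arbitrarily small error. For identical agents we also let $N\to\infty$, requiring bounded payoffs and consistent population averages. The limits with a constant interior portfolio and smooth deterministic consumption are then exactly the solutions of the three mean field equations relaxed to inequalities.
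\end{abstract}

\section{Introduction and main results}

Fix a horizon $T>0$ and a number of agents $N\ge2$. Let $W^0,\dots,W^N$ be Brownian motions and $\mathcal N^1,\dots,\mathcal N^N$ Poisson processes with intensities $\lambda_i>0$, all independent. Write $\mathbb G=(\G_t)_{t\in[0,T]}$ for their augmented natural filtration and $M^i_t=\mathcal N^i_t-\lambda_it$. Agent $i$ holds a fraction $\pi^i$ of her wealth in her own stock and consumes at rate $c^i$ per unit of wealth, so that
\begin{equation}\label{wealth}
\frac{dX^i_t}{X^i_{t-}}=\pi^i_t\bigl(b_i\,dt+\sigma_i\,dW^i_t+\sigma^0_i\,dW^0_t-dM^i_t\bigr)-c^i_t\,dt,\qquad X^i_0=x_i,
\end{equation}
where $x_i,b_i,\sigma_i,\sigma_i^0>0$.

\begin{definition}[Admissible strategies]
Fix $D_0<D_1<1$. The set $\mathcal A$ consists of the pairs $\alpha=(\pi,c)$ in which $\pi$ is predictable with values in $[D_0,D_1]$, and $c>0$ is progressively measurable with $\int_0^Tc_t\,dt<\infty$ a.s. We use the distance
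\[
d(\alpha,\alpha')=\E\Bigl[1\wedge\int_0^T\bigl(|\pi_t-\pi'_t|+|c_t-c'_t|\bigr)dt\Bigr].
\]
\end{definition}

Put $C^i_t=c^i_tX^i_t$ for $t<T$ and $C^i_T=X^i_T$, and let $\overline C=(C^1\cdots C^N)^{1/N}$. A profile $\ba=(\alpha^1,\dots,\alpha^N)\in\mathcal A^N$ gives agent $i$ the payoff
\begin{equation}\label{payoff}
J_i(\ba)=\frac1{\gamma_i}\E\Bigl[\int_0^T\bigl(C^i_t\,\overline C_t^{\,-\theta_i}\bigr)^{\gamma_i}dt+\varepsilon_i\bigl(C^i_T\,\overline C_T^{\,-\theta_i}\bigr)^{\gamma_i}\Bigr],
\end{equation}
where $\gamma_i\in(0,1)$, $\theta_i\in(0,1]$ and $\varepsilon_i>0$. This is the game of Jiang et al.\ \cite{JLWZ}, taken in its natural filtration and with $\theta_i=0$ excluded.

\begin{definition}[Limit outcome]
A profile $\ba$ is a $u$-Nash equilibrium if
\[
\sup_{\alpha'\in\mathcal A}J_i(\alpha',\ba^{-i})\le J_i(\ba)+u<\infty,\qquad i=1,\dots,N.
\]
A pair $(\ba,v)\in\mathcal A^N\times\mathbb R^N$ is a limit outcome if there are $u_n$-Nash equilibria $\ba^n$ with $u_n\to0$ such that $d(\alpha^{n,i},\alpha^i)\to0$ and $J_i(\ba^n)\to v_i$ for all $i$.
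\end{definition}

In \cite[Theorems 1.6 and 1.7]{JLWZ}, a mean field equilibrium (MFE) is computed and used to build $u_N$-Nash equilibria with $u_N\to0$. We ask how much the latter property says about behavior. \emph{Which strategies survive when the Nash error tends to zero?}

The answer is stated in terms of marginal utilities. Set
\[
a_i=\gamma_i\theta_i,\qquad q_i=\frac{a_i}N,\qquad p_i=\gamma_i-q_i\in(0,1),\qquad \beta_i=1-\gamma_i+a_i\in(0,1].
\]
Let $\mu$ be Lebesgue measure on $[0,T]$ plus a unit mass at $T$, and write $\langle f\rangle=\E\int f\,d\mu$. Define
\begin{equation}\label{HY}
H^i_t=\bigl(\one_{\{t<T\}}+\varepsilon_i\one_{\{t=T\}}\bigr)\prod_{j\ne i}(C^j_t)^{-q_i},\qquad Y^i_t=(C^i_t)^{p_i-1}H^i_t .
\end{equation}
Then $\gamma_iJ_i(\ba)=\langle(C^i)^{p_i}H^i\rangle$, and $Y^i$ is a constant multiple of the marginal utility of agent $i$. Let $R^{i,\phi}$ solve \eqref{wealth} with initial value one, portfolio $\phi$ and no consumption.

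\begin{definition}[Euler inequality]\label{Euler}
A test portfolio at $\pi^i$ is a predictable process $\phi$, with values in a compact subset of $(-\infty,1)$, such that $\phi\ge D_0$ on $\{\pi^i=D_0\}$ and $\phi\le D_1$ on $\{\pi^i=D_1\}$. Agent $i$ satisfies the Euler inequality at $\ba$ if $Y^i$ agrees $\PP\otimes\mu$-a.e.\ with a c\`adl\`ag adapted process, again denoted $Y^i$, such that $Y^iR^{i,\phi}$ is a supermartingale on $[0,T]$ for every test portfolio $\phi$ at $\pi^i$.
\end{definition}

Such an agent cannot gain by saving a little more, however she invests the extra savings. She may gain a great deal by saving less. Whether that can persist in the limit is decided by the index
\begin{equation}\label{kappa}
\kappa_i=\inf_{z\ge0}\frac{\sum_{j=1}^N\bigl(s_i(z)-s_j(z)\bigr)^+}{1+s_i(z)},\qquad s_j(z)=\frac{z+1-\gamma_j}{\gamma_j\theta_j}.
\end{equation}

\begin{rmk}\label{rmk:kappa}
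Letting $z\to\infty$ shows that $\kappa_i=0$ whenever $a_i=\max_ja_j$. In particular, all indices vanish if the agents share $(\gamma,\theta)$. If $N=2$, both indices are less than one. If the agents share $\gamma$, then
\[
\kappa_i=\frac{1-\gamma}{1-\gamma+\gamma\theta_i}\sum_{j}\Bigl(1-\frac{\theta_i}{\theta_j}\Bigr)^+ .
\]
For instance, $\gamma=\theta_1=\frac12$ and $\theta_2=\dots=\theta_N=1$ give $\kappa_1=(N-1)/3$.
\end{rmk}

Explicit equilibria with geometric relative performance were found by Lacker and Zariphopoulou \cite{LZ} and, with consumption, by Lacker and Soret \cite{LS}. In diffusion models with deterministic coefficients, Fu \cite{Fu} and Fu and Horst \cite{FH} proved uniqueness of the MFE in classes with bounded consumption rates. Bo et al.\ \cite{BWY} and Jiang et al.\ \cite{JLWZ} added downward jumps and passed from the MFE to approximate Nash equilibria. Du et al.\ \cite{DLW} made the same passage under model uncertainty. These works do not describe the set of all approximate equilibria.

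The general theory suggests that this set should collapse onto equilibria. Lacker \cite{Lacker} identified the limits of open-loop approximate Nash equilibria with weak mean field equilibria; see also Fischer \cite{Fischer} and, for interaction through controls, Djete \cite{Djete}. Those results need growth and continuity conditions, whereas \eqref{payoff} blows up as a competitor's consumption tends to zero. Limits of approximate equilibrium payoffs also define the set values of Feinstein et al.\ \cite{FRZ} and \.I\c{s}eri and Zhang \cite{IZ}, which are known to be possibly larger than the sets of exact equilibrium payoffs. In repeated games, Radner \cite{Radner} showed that a small tolerance can sustain collusion through trigger strategies. Reactions of that kind are not available with open-loop controls.

Our mechanism is closest to one known for a single investor. An example of Larsen and \v Zitkovi\'c \cite{LaZi} shows that optimal wealth under power utility can be unstable under changes of measure that are small in total variation. They, and Kardaras and \v Zitkovi\'c \cite{KZ}, obtain stability under a uniform integrability condition. That rare states of high marginal utility can govern saving and investment is the idea of Rietz \cite{Rietz}, and supermartingale deflators as in Definition \ref{Euler} come from Kramkov and Schachermayer \cite{KS}. In our game the rare states must be produced by the agents themselves, each of whom has to stay nearly optimal. We determine for whom this can be done and which distortions result. We know of no earlier characterization of this kind for portfolio games.

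Our first result is for fixed $N$.

\begin{thm}\label{main}
Suppose that $\kappa_i\ne1$ for all $i$. A pair $(\ba,v)\in\mathcal A^N\times\mathbb R^N$ is a limit outcome if and only if, for every $i$,
\begin{enumerate}
\item[(i)] agent $i$ satisfies the Euler inequality at $\ba$;
\item[(ii)] $\gamma_iv_i\ge x_iY^i_0$;
\item[(iii)] if $\kappa_i>1$, then $\alpha^i$ is a best response to $\ba^{-i}$ and $v_i=J_i(\ba)$.
\end{enumerate}
For arbitrary indices these conditions are still necessary, and they are sufficient if (iii) is also imposed when $\kappa_i=1$. In the sufficiency part, the approximate equilibria can be chosen to coincide with $\ba$ outside events of vanishing probability.
\end{thm}

Thus the one case that we leave undecided is whether an agent with $\kappa_i=1$ must satisfy the conclusion of (iii). The next consequence holds in that case too.

\begin{cor}\label{always}
For every choice of the parameters there is a deterministic profile $\ba$ that is not a Nash equilibrium and for which the set of $v$ making $(\ba,v)$ a limit outcome is nonempty and unbounded.
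\end{cor}

If all indices are less than one, a single agent can make the Euler inequalities of the others hold, almost regardless of what they do.

\begin{thm}\label{folk}
Suppose that $\kappa_i<1$ for all $i$. For any $\alpha^1,\dots,\alpha^{N-1}\in\mathcal A$ and any $u>0$, there is a $u$-Nash equilibrium $\tilde\ba$ with $d(\tilde\alpha^i,\alpha^i)\le u$ for all $i<N$. It can be chosen so that $\ln\tilde c^1,\dots,\ln\tilde c^N$ are bounded.
\end{thm}

For identical agents, take any strategy of the representative agent and let $\alpha^i$ be its copy driven by $(W^0,W^i,\mathcal N^i)$. For any positive sequence $u_N\to0$, however fast, we obtain $u_N$-Nash equilibria in which all agents but one follow that strategy up to distance $u_N$. So the approximate Nash property alone puts no restriction on the limiting strategy. Requiring bounded consumption rates does not change this, unless one asks for uniform bounds.

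The exceptional agent in Theorem \ref{folk} may consume so little that she moves the geometric average. Our last result excludes this. Let all agents have the parameters $(x,b,\sigma,\sigma^0,\lambda,\gamma,\theta,\varepsilon)$, let the games for different $N$ be defined on one probability space, and put $\beta=1-\gamma(1-\theta)$. Define
\begin{align*}
F(\pi)&=b-(1-\gamma)\sigma^2\pi-\beta(\sigma^0)^2\pi-\lambda\bigl[(1-\pi)^{\gamma-1}-1\bigr],\\
\rho(\pi)&=\beta(b+\lambda)\pi+\gamma\theta\lambda\ln(1-\pi)-\tfrac12\bigl[\beta+(1-\gamma)^2\bigr]\sigma^2\pi^2\\
&\quad-\tfrac12\beta(1+\beta)(\sigma^0)^2\pi^2-\lambda\bigl[(1-\pi)^{\gamma-1}-1\bigr].
\end{align*}
The function $F$ is strictly decreasing on $(-\infty,1)$ and has a unique zero $\pi^*\in(0,1)$. For a constant $\pi$ and a deterministic $c$, the geometric mean of wealth conditional on the common noise is
\[
m_t=x\exp\Bigl\{\bigl[(b+\lambda)\pi-\tfrac12(\sigma^2+(\sigma^0)^2)\pi^2+\lambda\ln(1-\pi)\bigr]t-\int_0^tc_s\,ds+\sigma^0\pi W^0_t\Bigr\}.
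\]
We call $(\pi,c)$ a \emph{consistent limit} if, for all large $N$, there are $u_N$-Nash equilibria $\ba^N$ with $u_N\to0$ and uniformly bounded payoffs, such that $\max_id(\alpha^{N,i},(\pi,c))\to0$, $\overline C\to cm$ in $\PP\otimes dt$-measure, and $\overline C_T\to m_T$ in probability.

\begin{thm}\label{mf}
Let the agents be identical, let $\pi\in(D_0,D_1)$ be constant, and let $c\in C^1([0,T])$ be positive. Then $(\pi,c)$ is a consistent limit if and only if
\begin{equation}\label{three}
\pi\le\pi^*,\qquad \frac{\dot c_t}{c_t}\ge c_t+\frac{F(\pi)-\rho(\pi)}\beta\quad\text{on }[0,T],\qquad c_T\le\varepsilon^{-1/\beta}.
\end{equation}
In that case $(u_N)$ may be any positive sequence tending to zero.
\end{thm}

With equality in all three places, \eqref{three} is the system that defines the MFE of \cite[Theorem 1.6]{JLWZ}.

Section 2 proves the necessity part of Theorem \ref{main}, and Section 3 the sufficiency part. Section 4 derives the other results and comments on the case without jumps.

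\section{Euler inequalities in the limit}

We use the general theory of processes as in \cite{DM}. Let $\bar{\mathcal A}$ be defined like $\mathcal A$, but with $c\ge0$. The \emph{spending density} of a strategy is
\[
k_t=c_te^{-\int_0^tc_s\,ds}\quad(t<T),\qquad k_T=e^{-\int_0^Tc_s\,ds}.
\]
It satisfies $\int k\,d\mu=1$ and $C=xR^\pi k$. Conversely, a positive progressive $k$ with $\int k\,d\mu=1$ is the spending density of the admissible rate $c_t=k_t/(1-\int_0^tk_s\,ds)$.

For portfolios with values in a fixed compact subset of $(-\infty,1)$, the process $\ln R^\phi$ has bounded coefficients. Hence, for $r\in\mathbb R$ and $n\ge1$,
\begin{equation}\label{R}
\E\Bigl[\sup_{t\le s\le T}\Bigl(\frac{R^\phi_s}{R^\phi_t}\Bigr)^r\Bigm|\G_t\Bigr]\le K_r,\qquad
\E\Bigl[\sup_{t\le s\le t+h}\Bigl|\Bigl(\frac{R^\phi_s}{R^\phi_t}\Bigr)^r-1\Bigr|^n\Bigm|\G_t\Bigr]\xrightarrow[h\to0]{}0,
\end{equation}
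uniformly in $t$, $\omega$ and $\phi$. If such portfolios converge in measure, their returns converge uniformly in probability. So convergence in $d$ implies uniform convergence of $X$ in probability, and convergence of $C$ in $\PP\otimes\mu$-measure. The letter $K$ denotes deterministic constants that do not depend on the deviation under consideration.

The first two lemmas concern one agent, whose index we drop. Given a positive progressive weight $H$, her objective is $I(\alpha')=\langle(C')^pH\rangle$, and her marginal utility at $\alpha$ is $Y=C^{p-1}H$. Primes mark the processes associated with $\alpha'$.

\begin{lem}\label{budget}
If the Euler inequality holds at $\alpha$, then $I(\alpha)\le xY_0$. Moreover, for every $\alpha'\in\bar{\mathcal A}$ and every measurable $E\subset\Omega\times[0,T]$,
\begin{equation}\label{holder}
\langle\one_E(C')^pH\rangle\le(xY_0)^p\,\langle\one_EC^pH\rangle^{1-p}.
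\end{equation}
\end{lem}

\begin{proof}
An admissible $\pi'$ is a test portfolio. With the stopping times $\tau_y=\inf\{t:\int_{[0,t]}k'\,d\mu>y\}$, optional sampling gives
\[
\langle C'Y\rangle=x\int_0^1\E\bigl[(YR^{\pi'})_{\tau_y}\bigr]dy\le xY_0 .
\]
The case $\alpha'=\alpha$ is the first claim. The second follows from H\"older's inequality, since $(C')^pH=(C'Y)^p(C^pH)^{1-p}$.
\end{proof}

To cover $N\to\infty$ as well, the next lemma allows the $n$-th problem its own filtration. It must contain the filtration of the limit problem, and in it the noises of the agent's stock must remain Brownian and Poisson.

\begin{lem}\label{limit}
Let $p_n\to p$ in $(0,1)$, let $H^n\to H$ in $\PP\otimes\mu$-measure, and put $I_n(\alpha')=\langle(C')^{p_n}H^n\rangle$. Suppose that
\[
\sup I_n\le I_n(\alpha^n)+u_n,\qquad u_n\to0,\qquad d(\alpha^n,\alpha)\to0,\qquad I_n(\alpha^n)\to w<\infty .
\]
Then $Y=C^{p-1}H$ satisfies the Euler inequality, and $xY_0\le w$.
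\end{lem}

\begin{proof}
\emph{Step 1: integrability.} For $\alpha'\in\mathcal A$ and $\delta\in(0,1)$, the stream $(1-\delta)C^n+\delta C'$ is admissible, with wealth $(1-\delta)X^n+\delta X'$. Compare it with $C^n$, subtract $(1-\delta)^{p_n}I_n(\alpha^n)$ from both sides, and apply Fatou's lemma:
\[
\bigl\langle\bigl[((1-\delta)C+\delta C')^p-((1-\delta)C)^p\bigr]H\bigr\rangle\le\bigl(1-(1-\delta)^p\bigr)w .
\]
Dividing by $p\delta$ and letting $\delta\downarrow0$ gives $\langle C'Y\rangle\le w$. Taking $\pi'=\pi$ and all deterministic spending densities, we find
\begin{equation}\label{L1}
\E[Y_tR^\pi_t]\le w/x\qquad\text{for $\mu$-a.e.\ }t .
\end{equation}

\emph{Step 2: saving more.} Fix a test portfolio $\phi$ and $\iota\in(0,1)$. Let $\psi$ be the pointwise projection of $\phi$ on the interval $\{y:\pi+\iota(y-\pi)\in[D_0,D_1]\}$, which contains $[D_0,D_1]$. Define $\psi^n$ in the same way from $\pi^n$. These processes stay in one compact subset of $(-\infty,1)$, and $\psi^n\to\psi$ in measure. Write $R=R^\psi$ and $R^n=R^{\psi^n}$. Along a subsequence, $(R^n,X^n)\to(R,X)$ uniformly a.s., and $(C^n,H^n)\to(C,H)$ a.e.

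Let $s\in(0,T)$, let $e$ be a $[0,1]$-valued progressive process vanishing after $s$, and let $\ell$ be a deterministic $\mu$-probability density vanishing on $[0,s]$. We claim that
\begin{equation}\label{save}
\E\Bigl[\int_0^se_t\,dt\int\ell\,YR\,d\mu\Bigr]\le\E\int_0^se_tY_tR_t\,dt .
\end{equation}
By monotone convergence we may assume that $e$ vanishes unless $\max(R,1/C,H)<L$, for some constant $L$. For $0<\delta<1/(2L^2)$, put
\[
\tau_n=\inf\{t:\delta TR^n_t>\iota X^n_t\},\qquad e^n_t=e_t\one_{\{t<\tau_n\}}\one_{\{\max(R^n_t,1/C^n_t,H^n_t)\le L\}},
\]
with $\inf\emptyset=\infty$.

We modify $\alpha^n$ by diverting $\delta e^n_tR^n_t\,dt$ from consumption into a side account. The account uses the portfolio $\psi^n$ up to $\tau_n$ and $\pi^n$ afterwards; call its return $\tilde R^n$. It pays the extra consumption $\delta(\int_0^se^n_r\,dr)\,\ell_t\tilde R^n_t\,\mu(dt)$. Its value lies between $0$ and $\delta T\tilde R^n$, so up to $\tau_n$ its left limits are at most $\iota X^n_-$. By the choice of $\psi^n$, the combined portfolio stays in $[D_0,D_1]$. Consumption stays positive. The modification is therefore admissible, and its gain after $s$ is at most its loss before $s$ plus $u_n$.

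The integrand of the loss is bounded uniformly in $n$, and that of the gain is nonnegative. On $\Omega_\delta=\{\delta T\sup_tR_t/X_t<\iota\}$ we have $\tau_n=\infty$ for large $n$, and $e^n\to e$ a.e. Fatou's lemma and its reverse form give
\[
\Bigl\langle\one_{\Omega_\delta}\Bigl[\Bigl(C+\delta\ell R\int_0^se_r\,dr\Bigr)^p-C^p\Bigr]H\Bigr\rangle\le\E\int_0^s\bigl[C^p-(C-\delta eR)^p\bigr]H\,dt .
\]
Divide by $p\delta$ and let $\delta\downarrow0$. Since $\PP(\Omega_\delta)\uparrow1$, this proves \eqref{save}.

\emph{Step 3: regularization.} First take $\phi=\pi$, so that $\psi=\pi$, and put $U=YR^\pi$. By \eqref{L1}, the map $t\mapsto U_t$ is Bochner integrable in $L^1(\PP)$. Let $\mathbb T$ consist of its Lebesgue points in $(0,T)$ and the point $T$. For $r<t$ in $\mathbb T$ and $B\in\G_r$, apply \eqref{save} with
\[
e=\one_B\one_{(r,r+h)},\qquad \ell=h^{-1}\one_{(t,t+h)}\ \text{ if }t<T,\qquad \ell=\one_{\{T\}}\ \text{ if }t=T .
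\]
Dividing by $h$ and letting $h\downarrow0$ shows that $(U_t)_{t\in\mathbb T}$ is a supermartingale. Its right limits along a countable dense subset, together with $U_T$, form a c\`adl\`ag supermartingale with initial value at most $w/x$. This process equals $U_t$ a.s.\ at each $t\in\mathbb T$ where the monotone function $\E U_t$ is right-continuous. We thus obtain a c\`adl\`ag version of $Y$ with $xY_0\le w$.

For general $\phi$, use this version. Take $0\le r<t\le T$ and $B\in\G_r$ contained in $\{Y_rR_r<L\}$. Apply \eqref{save} with the same $\ell$ and with $e=\one_B\one_{(r,r+h)}\one_{\{YR\le L\}}$, and divide by $h$. Right-continuity, Fatou's lemma on the left and bounded convergence on the right give $\E[\one_BY_tR_t]\le\E[\one_BY_rR_r]$. Hence $YR^\psi$ is a supermartingale. Finally, $\psi\to\phi$ pointwise as $\iota\downarrow0$, because $\phi$ is a test portfolio. Fatou's lemma shows that $YR^\phi$ is a supermartingale.
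\end{proof}

The next lemma says that a rare event cannot carry much utility for an agent with $\kappa_i>1$ unless it offers far more to someone else.

\begin{lem}\label{rigid}
If $\kappa_i>1$, there is $r>1$ with the following property. For each $L$, the quantity $\langle((C^i)^{p_i}H^i)^r\rangle$ is bounded over all profiles such that $\sup_{\alpha'}J_j(\alpha',\ba^{-j})\le L$ for all $j\ne i$.
\end{lem}

\begin{proof}
Let $\hat k=1+\sum_lk^l$, $h=\ln\hat k>0$ and $y_l=\ln(\hat k/k^l)\ge0$. Put
\[
G_j=\hat k^{p_j}\prod_{l\ne j}(k^l)^{-q_j}=e^{h+\omega_j},\qquad\omega_j=q_j\sum_{l\ne j}y_l-\beta_jh .
\]
Choose $\eta\in(0,1)$ with $\kappa_i-N\eta>1$, and set $\vartheta=1-\eta\beta_i$. We first prove the pointwise bound
\begin{equation}\label{pointwise}
G_i\le\Bigl(\hat k+\sum_{j\ne i}G_j\Bigr)^{\vartheta}.
\end{equation}
Let
\[
z=\max\Bigl(0,\max_{j\ne i}\omega_j\Bigr),\qquad\bar y=\frac1N\sum_{l\ne i}y_l,\qquad e_j=\frac{z+\beta_jh}{a_j}=h\bigl(1+s_j(z/h)\bigr)>0 .
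\]
For $j\ne i$, the inequality $\omega_j\le z$ gives $N\bar y-y_j\le Ne_j$, and so $y_j\ge N(\bar y-e_j)^+$. Summing over $j\ne i$ gives $f(\bar y)\le0$, where
\[
f(y)=\sum_{j\ne i}(y-e_j)^+-y .
\]
By \eqref{kappa}, $\sum_j(e_i-e_j)^+\ge\kappa_ie_i$. Therefore $f((1-\eta)e_i)\ge(\kappa_i-N\eta-1)e_i>0$. Since $f$ is convex and $f(0)=0$, it follows that $\bar y\le(1-\eta)e_i$. Hence
\[
h+\omega_i=h+a_i\bar y-\beta_ih\le(1-\eta)z+(1-\eta\beta_i)h\le\vartheta(h+z),
\]
which implies \eqref{pointwise}.

Write $R^l=R^{l,\pi^l}$ and $\Phi_j=(R^j)^{p_j}\prod_{l\ne j}(R^l)^{-q_j}$. Since $\int\hat k\,d\mu=N+T+1$, agent $j\ne i$ may keep her portfolio and switch to the spending density $\hat k/(N+T+1)$. Thus $\langle\Phi_jG_j\rangle\le KL$. From $k^i\le\hat k$ and \eqref{pointwise} we get
\[
(C^i)^{p_i}H^i\le K\Phi_i\Bigl(1+\sum_{j\ne i}\Phi_j^{-1}\Bigr)^\vartheta\Bigl(\hat k+\sum_{j\ne i}\Phi_jG_j\Bigr)^\vartheta .
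\]
The last bracket is bounded in $L^1(\PP\otimes\mu)$. By \eqref{R}, the other factors are bounded in every $L^n(\PP\otimes\mu)$. H\"older's inequality gives the claim for any $r\in(1,1/\vartheta)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}: necessity]
Let $\ba^n$ approximate the limit outcome $(\ba,v)$. The weights in \eqref{HY} converge in measure, so Lemma \ref{limit} with $w=\gamma_iv_i$ gives (i) and (ii). If $\kappa_i>1$, Lemma \ref{rigid} and Vitali's theorem give $v_i=J_i(\ba)$. Then $x_iY^i_0\le\gamma_iJ_i(\ba)$ by (ii), and \eqref{holder} with $E=\Omega\times[0,T]$ shows that $\alpha^i$ is a best response.
\end{proof}

\section{Construction of approximate Nash equilibria}

The construction has two ingredients. A strategy satisfying the Euler inequality becomes nearly optimal once the agent receives suitable rewards for holding wealth at finitely many dates. If $\kappa_i<1$, her competitors can supply these rewards by consuming very little on a rare event.

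\begin{lem}\label{rewards}
Suppose that the Euler inequality holds at $\alpha$, and let $w\ge xY_0$ and $\eta>0$. For every sufficiently large $n$ there are bounded $\G_{t_m}$-measurable variables $\zeta_m\ge0$, where $t_m=mT/n$ and $1\le m<n$, such that
\begin{equation}\label{reward}
\begin{aligned}
I(\alpha')+\sum_m\E\bigl[\zeta_m(X'_{t_m})^p\bigr]&\le w+\eta\qquad\text{for all }\alpha'\in\mathcal A,\\
I(\alpha)+\sum_m\E\bigl[\zeta_mX_{t_m}^p\bigr]&\ge w-\eta .
\end{aligned}
\end{equation}
\end{lem}

\begin{proof}
Write $W$, $\mathcal N$ and $M$ for the agent's own noises.

\emph{Step 1: decomposing the marginal utility.} The supermartingale $U=YR^\pi$ is a local martingale minus a predictable increasing process $B$ with $B_0=0$. In the martingale representation of the former, let $Z$, $Z^0$ and $\tilde Z$ be the integrands against $W$, $W^0$ and $M$. For a test portfolio $\phi$, the ratio $Q=R^\phi/R^\pi$ satisfies
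\[
\frac{dQ}{Q_-}=(\phi-\pi)\Bigl[\bigl(b+\lambda-(\sigma^2+(\sigma^0)^2)\pi\bigr)dt+\sigma\,dW+\sigma^0dW^0-\frac{d\mathcal N}{1-\pi}\Bigr].
\]
The predictable process $B$ has no jump in common with $\mathcal N$. So the predictable finite variation part of $UQ$ is $\int Q_-[(\phi-\pi)G\,dt-dB]$, where
\[
G=U_-\bigl(b+\lambda-(\sigma^2+(\sigma^0)^2)\pi\bigr)+\sigma Z+\sigma^0Z^0-\lambda\frac{U_-+\tilde Z}{1-\pi}.
\]
The Euler inequality therefore gives $(\phi-\pi)G\,dt\le dB$.

Taking $\phi=\pi-L\one_{\{\pi>D_0\}}$ and $L\to\infty$ shows that $G\ge0$ a.e.\ on $\{\pi>D_0\}$. Taking $\phi=1-1/L$ on $\{\pi<D_1,\,G>0\}$ and $\phi=\pi$ elsewhere shows in the limit that $\ell\,dt\le dB$, where $\ell=(1-\pi)G^+\one_{\{\pi<D_1\}}$. Hence
\[
\tilde B=B+\frac1\lambda\int\ell\,dM=\Bigl(B-\int\ell\,dt\Bigr)+\frac1\lambda\int\ell\,d\mathcal N
\]
is increasing. Taking account of the common jumps of $Q$ and $\tilde B$, we find that $UQ+\int Q\,d\tilde B$ has drift
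\[
Q_-(\phi-\pi)\bigl(G-G^+\one_{\{\pi<D_1\}}\bigr)dt .
\]
This vanishes where $D_0<\pi<D_1$. If $\phi\in[D_0,D_1]$, it is nonpositive at both endpoints as well.

Let $\alpha'\in\bar{\mathcal A}$ and $\phi=\pi'$. Since $X'Y=xe^{-\int c'}UQ$, integration by parts shows that
\[
X'_tY_t+\int_0^tC'_sY_s\,ds+\int_{(0,t]}X'_s\frac{d\tilde B_s}{R^\pi_s}
\]
is a nonnegative local supermartingale, hence a supermartingale. For $\alpha'=\alpha$ it is a local martingale. Choose a stopping time $\tau\le T$ that reduces the latter, with $\PP(\tau<T)$ as small as we wish. Define the random measure
\[
\nu=\Bigl(\frac wx-Y_0\Bigr)\delta_0+\one_{(0,\tau]}\frac{d\tilde B}{R^\pi}+\one_{\{\tau<T\}}Y_\tau\,\delta_\tau ,
\]
where $\delta_t$ is the unit mass at $t$. Then
\begin{equation}\label{linear}
\langle\one_{[0,\tau]}C'Y\rangle+\E\int X'\,d\nu\le w,\qquad\text{with equality for }\alpha'=\alpha .
\end{equation}

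\emph{Step 2: rewards in continuous time.} Let $\Theta_t=\int_{[0,t]}X^{1-p}d\nu$, an adapted increasing process. Integrals against $d\Theta$ include the atom at zero. Use $y^pz^{1-p}\le py+(1-p)z$ and \eqref{linear} on $[0,\tau]$, and use \eqref{holder} on $(\tau,T]$. This gives
\[
I(\alpha')+\E\int(X')^pd\Theta\le w+w^p\langle\one_{(\tau,T]}C^pH\rangle^{1-p},\qquad I(\alpha)+\E\int X^pd\Theta\ge w .
\]
Since $I(\alpha)<\infty$, the error term is small with $\PP(\tau<T)$. Now replace $\Theta$ by $\Theta\wedge L$ with $L$ large. This only lowers the measure $d\Theta$. By monotone convergence we obtain a bounded $\Theta$ with
\begin{equation}\label{Theta}
\sup_{\alpha'\in\bar{\mathcal A}}\Bigl\{I(\alpha')+\E\int(X')^pd\Theta\Bigr\}\le w+\frac\eta2,\qquad I(\alpha)+\E\int X^pd\Theta\ge w-\frac\eta2 .
\end{equation}

\emph{Step 3: finitely many dates.} Put $\zeta_1=\Theta_{t_1}$ and $\zeta_m=\Theta_{t_m}-\Theta_{t_{m-1}}$ for $1<m<n$. Then add $\E[\Theta_T-\Theta_{t_{n-1}}\mid\G_{t_{n-1}}]$ to $\zeta_{n-1}$. Let $t^+$ be the first of $t_1,\dots,t_{n-1}$ that is at least $t$, and let $t^+=t_{n-1}$ if there is none. Then
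\[
\sum_m\E\bigl[\zeta_m(X'_{t_m})^p\bigr]=\E\int(X'_{t^+})^p\,d\Theta_t .
\]
For $\alpha'=\alpha$ this tends to $\E\int X^pd\Theta$ by dominated convergence, because $X$ is right-continuous and $X_{T-}=X_T$ a.s.

For general $\alpha'$, let $\alpha''\in\bar{\mathcal A}$ be $\alpha'$ with consumption switched off on $(t_{n-1},T)$. By \eqref{holder}, $I(\alpha')\le I(\alpha'')+o(1)$. The process $e^{-Kt}R^{\pi'}_t$ is a supermartingale. Hence, on $[0,t_{n-1}]$, the optional projection of $t\mapsto(X'_{t^+})^p$ is at most $e^{KT/n}(X''_t)^p$. For $t>t_{n-1}$,
\[
(X'_{t^+})^p\le(X''_t)^p+x^p\sup_{s\ge t_{n-1}}\bigl|R^{\pi'}_s-R^{\pi'}_{t_{n-1}}\bigr|^p .
\]
As $\Theta$ is adapted and bounded, these facts and \eqref{R} yield
\[
I(\alpha')+\E\int(X'_{t^+})^pd\Theta_t\le e^{KT/n}\Bigl(I(\alpha'')+\E\int(X'')^pd\Theta\Bigr)+o(1),
\]
uniformly in $\alpha'$ as $n\to\infty$. Now \eqref{reward} follows from \eqref{Theta}.
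\end{proof}

Write $\Pi^j_t=\prod_{l\ne j}(X^l_t)^{-q_j}$. By homogeneity, the continuation payoff $\E[\int_{(t,T]}(C^j)^{p_j}H^jd\mu\mid\G_t]$ equals $(X^j_t)^{p_j}\Pi^j_t$ times a factor that depends only on the controls after $t$. We call it the \emph{continuation factor} of agent $j$.

\begin{lem}\label{episode}
Let $\kappa_i<1$ and $\eta\in(0,1)$. There are $z_i>0$ and, for small $\delta>0$ and each $t<T-\delta$, a deterministic profile on $(t,T]$ with bounded $\ln c^1,\dots,\ln c^N$, called an episode for $i$, with the following properties. When all competitors of the agent concerned follow the episode:
\begin{enumerate}
\item[(a)] the continuation factor of agent $i$ is at most $(1+o(1))\delta^{-z_i}$ whatever she does, and at least $(1-\eta-o(1))\delta^{-z_i}$ if she follows the episode;
\item[(b)] the continuation factor of an agent $j\ne i$ is $o(\delta^{-z_i})$ whatever she does.
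\end{enumerate}
The error terms, as $\delta\downarrow0$, are deterministic and uniform in $t$ and in the deviation.
\end{lem}

\begin{proof}
By continuity there is $z=z_i>0$ with $\sum_j(s_i-s_j)^+<1+s_i$, where $s_j=s_j(z)$. Choose $y_i=0$ and $y_j>N(s_i-s_j)^+$ for $j\ne i$, with $\sum_jy_j=N(1+s_i)$. Then
\[
\omega_j:=q_j\sum_{l\ne j}y_l-\beta_j=z+a_j(s_i-s_j)-q_jy_j
\]
equals $z$ for $j=i$ and is less than $z$ for $j\ne i$.

In the episode all portfolios equal $D_0$. The spending densities, restarted at time $t$, are
\[
k^i=\frac{1-\eta}\delta,\qquad k^j=\delta^{y_j-1}\quad(j\ne i)\qquad\text{on }(t,t+\delta].
\]
The remaining masses $\eta$ and $1-\delta^{y_j}$ are spread uniformly with respect to $\mu$ over $(t+\delta,T]$. There the densities are bounded below, so by \eqref{R} that interval contributes $O(1)$ to each factor.

On $(t,t+\delta]$, any spending density $k'$ of agent $j$ satisfies $\int(k')^{p_j}ds\le\delta^{1-p_j}$. Also $1-p_j+(N-1)q_j=\beta_j$. Therefore
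\[
\int_t^{t+\delta}(k')^{p_j}\prod_{l\ne j}(k^l)^{-q_j}ds\le
\begin{cases}\delta^{-z},&j=i,\\(1-\eta)^{-q_j}\delta^{-\omega_j},&j\ne i.\end{cases}
\]
For $j=i$ and $k'=k^i$ the integral equals $(1-\eta)^{p_i}\delta^{-z}$. In the continuation factor, this integrand is multiplied by a product of powers of the returns since $t$. By \eqref{R}, the supremum over $(t,t+\delta]$ of the distance of that product from one has conditional expectation $o(1)$. This proves (a) and (b).
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}: sufficiency]
Assume (i) and (ii), and assume the conclusion of (iii) whenever $\kappa_i\ge1$. Put $w_j=\gamma_jv_j$ and $I_j=\gamma_jJ_j(\,\cdot\,,\ba^{-j})$. In this proof, $\bm X=(X^1,\dots,X^N)$, $C^j$, $H^j$ and $\Pi^j$ always refer to $\ba$.

Fix $\eta\in(0,1)$. Lemma \ref{rewards} provides weights $\zeta^j_m$, on a common grid, for the agents with $\kappa_j<1$. For the other agents, \eqref{reward} holds with $\zeta^j_m=0$. By applying the lemma with $\eta/2$ and truncating, we may assume that all $\zeta^j_m$ vanish unless $\bm X_{t_m}\in[1/L,L]^N$, for some constant $L$. Put $\mathcal K=[1/(2L),2L]^N$.

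Let $\delta,h\in(0,T/(2n))$. For $\kappa_i<1$, the variables $\delta^{z_i}\zeta^i_m/\Pi^i_{t_m}$ are at most $K\delta^{z_i}$. For small $\delta$, we can therefore use the increment $W^0_{t_m+h}-W^0_{t_m}$ to define events $E^i_m\in\G_{t_m+h}$, disjoint in $i$, with
\[
\PP(E^i_m\mid\G_{t_m})=\delta^{z_i}\zeta^i_m/\Pi^i_{t_m}.
\]
Their union $E$ has probability $o(1)$ as $\delta\downarrow0$, uniformly in $h$.

The profile $\tilde\ba$ follows $\ba$ until the first time $t_m+h$ at which some $E^i_m$ occurs and $\bm X_{t_m+h}\in\mathcal K$. It then follows the episode for that $i$. If there is no such time, it follows $\ba$ throughout. This profile is admissible and equals $\ba$ outside $E$. Because controls are open-loop, a deviation does not affect when the others switch.

Suppose that agent $j$ deviates to $\alpha'$. The expected utility that she collects before a switch, or in its absence, is at most $I_j(\alpha')/\gamma_j$. For the remainder, note that $X'_{t_m+h}\le X'_{t_m}R^{\pi'}_{t_m+h}/R^{\pi'}_{t_m}$, that $\bm X$ is right-continuous, and that $\Pi^j$ is bounded while $\bm X\in\mathcal K$. By \eqref{R} and the Cauchy--Schwarz inequality,
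\[
\E\bigl[\one_{E^i_m}\one_{\{\bm X_{t_m+h}\in\mathcal K\}}(X'_{t_m+h})^{p_j}\Pi^j_{t_m+h}\bigr]\le\delta^{z_i}\E\Bigl[\zeta^i_m\frac{\Pi^j_{t_m}}{\Pi^i_{t_m}}(X'_{t_m})^{p_j}\Bigr]+r(h),
\]
where $r(h)\to0$ as $h\downarrow0$, uniformly in $\alpha'$. The expectation on the right is bounded uniformly in $\alpha'$.

Multiply by the bounds of Lemma \ref{episode}, and let first $h\downarrow0$ and then $\delta\downarrow0$. The terms with $i\ne j$ vanish by (b). By (a), those with $i=j$ are bounded by the rewards in \eqref{reward}. Hence
\begin{equation}\label{upper}
\limsup_{\delta\downarrow0}\,\limsup_{h\downarrow0}\ \sup_{\alpha'\in\mathcal A}\gamma_jJ_j(\alpha',\tilde\ba^{-j})\le w_j+\eta .
\end{equation}

Now let agent $j$ follow $\tilde\alpha^j$. The event $E^c$ contributes $\langle\one_{E^c}(C^j)^{p_j}H^j\rangle=I_j(\alpha^j)-o(1)$ to $\gamma_jJ_j(\tilde\ba)$. If $\kappa_j<1$, her own episode starts at $t_m+h$ at least on
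\[
E^j_m\cap B_m\cap\{\bm X_{t_m+h}\in\mathcal K\},
\]
where $B_m\in\G_{t_m}$ is the event that no $E^i_{m'}$ with $m'<m$ occurs. By (a) and right-continuity, up to an error that vanishes with $h$, this event contributes at least
\[
(1-\eta-o(1))\,\E\bigl[\one_{B_m}\zeta^j_m(X^j_{t_m})^{p_j}\bigr].
\]
Since $\PP(B_m)\to1$ as $\delta\downarrow0$, the second line of \eqref{reward} gives
\begin{equation}\label{lower}
\liminf_{\delta\downarrow0}\,\liminf_{h\downarrow0}\ \gamma_jJ_j(\tilde\ba)\ge(1-\eta)(w_j-\eta).
\end{equation}
Choose $\eta$, then $\delta$, then $h$ small. By \eqref{upper} and \eqref{lower}, the Nash error of $\tilde\ba$, the differences $|J_j(\tilde\ba)-v_j|$ and $\PP(E)$ can all be made arbitrarily small.
\end{proof}

\section{Explicit limits and the mean field regime}

For a given profile, write $R^j=R^{j,\pi^j}$ and $\Lambda^i=(R^i)^{p_i-1}\prod_{j\ne i}(R^j)^{-q_i}$. Up to a positive constant,
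\begin{equation}\label{Yk}
Y^i_t=\bigl(\one_{\{t<T\}}+\varepsilon_i\one_{\{t=T\}}\bigr)\,\Lambda^i_t\,(k^i_t)^{p_i-1}\prod_{j\ne i}(k^j_t)^{-q_i}.
\end{equation}
By the \emph{drift rate} of a positive process we mean its drift divided by its value. It\^o's formula shows that $\Lambda^iR^{i,\phi}$ has drift rate
\begin{equation}\label{drift}
g_i(\bm\pi_t)+\phi_tF_i(\bm\pi_t).
\end{equation}
Here $g_i$, the drift rate of $\Lambda^i$, is continuous on $[D_0,D_1]^N$, and
\[
F_i(\bm\pi)=b_i-(1-p_i)\bigl(\sigma_i^2+(\sigma_i^0)^2\bigr)\pi^i-q_i\sigma_i^0\sum_{j\ne i}\sigma_j^0\pi^j-\lambda_i\bigl[(1-\pi^i)^{p_i-1}-1\bigr].
\]
Almost surely, neither $\Lambda^i$ nor $R^{i,\phi}$ jumps at $T$.

\begin{proof}[Proof of Corollary \ref{always}]
By Brouwer's theorem, some $\hat{\bm\pi}\in[D_0,D_1]^N$ is the projection of $\hat{\bm\pi}+(F_i(\hat{\bm\pi}))_i$ on this cube. Then $(\phi-\hat\pi^i)F_i(\hat{\bm\pi})\le0$ for every test portfolio $\phi$ at $\hat\pi^i$.

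Choose $\varepsilon_i'>\varepsilon_i$ if $\kappa_i<1$, and $\varepsilon_i'=\varepsilon_i$ otherwise. The matrix $A_{ij}=(1-\gamma_i)\one_{\{i=j\}}+q_i$ has determinant $\prod_i(1-\gamma_i)\,(1+\sum_iq_i/(1-\gamma_i))>0$. Define $r,l\in\mathbb R^N$ by
\[
(Ar)_i=g_i(\hat{\bm\pi})+\hat\pi^iF_i(\hat{\bm\pi}),\qquad(Al)_i=-\ln\varepsilon_i'.
\]
Let agent $j$ use $\hat\pi^j$ and the spending density $k^j_t=k^j_Te^{l_j-r_j(T-t)}$ for $t<T$, with $k^j_T$ fixed by normalization.

By \eqref{Yk} and \eqref{drift}, on $[0,T)$ the process $Y^iR^{i,\phi}$ is a supermartingale, and it is a martingale for $\phi=\hat\pi^i$. Moreover $Y^i_T=(\varepsilon_i/\varepsilon_i')Y^i_{T-}$. So the Euler inequalities hold, and
\[
\gamma_iJ_i(\ba)=\langle C^iY^i\rangle=x_iY^i_0\bigl[1-k^i_T(1-\varepsilon_i/\varepsilon_i')\bigr].
\]
For $\kappa_i\ge1$ the bracket is one, and agent $i$ plays a best response by \eqref{holder}. Theorem \ref{main} now applies with $v_i=J_i(\ba)$ for these agents and any $v_i\ge x_iY^i_0/\gamma_i$ for the others.

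By Remark \ref{rmk:kappa}, some agent has $\kappa_i<1$, and for her $\gamma_iJ_i(\ba)<x_iY^i_0$. If $\ba$ were a Nash equilibrium, then $(\ba,(J_i(\ba))_i)$ would be a limit outcome violating (ii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{folk}]
By truncation and backward averaging in time, we may assume that each $\ln c^i$, $i<N$, is bounded and Lipschitz in $t$, with deterministic constants. Put $\pi^N=D_0$ and
\[
\Xi_t=-\sum_{i<N}\int_0^t\frac{F_i(\bm\pi_s)}{q_i\sigma_i}\,dW^i_s,\qquad\tau=T\wedge\inf\{t:|\Xi_t|\ge L\}.
\]
Replace all portfolios by $D_0$ on $(\tau,T]$. For large $L$, this changes the strategies arbitrarily little in the distance $d$. For constants $r>0$ and $\delta>0$, give agent $N$ the spending density
\[
k^N_t=\delta\exp(rt-\Xi_{t\wedge\tau})\quad(t<T),\qquad k^N_T=1-\int_0^Tk^N_t\,dt,
\]
where $\delta$ is small enough that $k^N_T\ge\frac12$.

For $i<N$, the process $Y^i$ contains the factor $\exp(q_i\Xi_{t\wedge\tau}-q_irt)$. Up to $\tau$, the covariation of this factor with $R^{i,\phi}$ cancels the term $\phi F_i$ in \eqref{drift}. After $\tau$ we have $\pi^i=D_0$, so test portfolios lie in $[D_0,1)$. Consequently, on $[0,T)$ the drift rate of $Y^iR^{i,\phi}$ is at most $K-q_ir$, where $K$ does not depend on $\phi$, $r$ or $\delta$. The test portfolios of agent $N$ always lie in $[D_0,1)$, and her drift rate is at most $K-(1-p_N)r$. Fix $r$ so large that all these bounds are negative.

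The densities $k^j$, $j<N$, are bounded above and away from zero on $[0,T]$. By \eqref{Yk}, as $\delta\downarrow0$ each ratio $Y^i_T/Y^i_{T-}$, $i\le N$, tends to zero uniformly. Fix $\delta$ so that these ratios are at most one. Then all agents satisfy the Euler inequality.

Apply Theorem \ref{main} with $v_i=x_iY^i_0/\gamma_i$. The logarithms of the consumption rates are bounded both in this profile and in the episodes of Lemma \ref{episode}, which gives the last assertion.
\end{proof}

\begin{proof}[Proof of Theorem \ref{mf}]
Suppose that $(\pi,c)$ is a consistent limit, and put $a=\gamma\theta$. In the $N$-agent game, agent 1 has exponent $\gamma-a/N$. Her weight is $\overline C^{\,-a}(C^1)^{a/N}$, multiplied by $\varepsilon$ at $T$. Pass to a subsequence along which her payoffs converge, and apply Lemma \ref{limit} with the filtration of $(W^0,W^1,\mathcal N^1)$ in the limit problem. It gives the Euler inequality for
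\[
Y_t=(c_tX_t)^{\gamma-1}(c_tm_t)^{-a}\quad(t<T),\qquad Y_T=\varepsilon X_T^{\gamma-1}m_T^{-a},
\]
where $X$ is her wealth under $(\pi,c)$.

Every constant $\phi<1$ is a test portfolio, because $\pi$ is interior. By It\^o's formula, the drift rate of $YR^\phi$ on $[0,T)$ is
\[
-\beta\Bigl(\frac{\dot c_t}{c_t}-c_t\Bigr)-\rho(\pi)+\phi F(\pi),
\]
and this must be nonpositive. Letting $\phi\to-\infty$ gives $F(\pi)\ge0$, that is, $\pi\le\pi^*$. Letting $\phi\uparrow1$ gives the second inequality in \eqref{three}. The third follows from $Y_T/Y_{T-}=\varepsilon c_T^\beta\le1$.

Conversely, assume \eqref{three}. When all $N$ agents use the same constant portfolio $y$, write $g^N(y)$ and $F^N(y)$ for the coefficients in \eqref{drift}. With $q=a/N$ and $p=\gamma-q$,
\begin{align*}
F^N(y)&=b-(1-p)\sigma^2y-\beta(\sigma^0)^2y-\lambda\bigl[(1-y)^{p-1}-1\bigr],\\
g^N(y)&=-\beta(b+\lambda)y+\tfrac12\bigl[\beta+(1-p)^2+(N-1)q^2\bigr]\sigma^2y^2+\tfrac12\beta(1+\beta)(\sigma^0)^2y^2\\
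&\quad+\lambda\bigl[(1-y)^{p-1}-1\bigr]+(N-1)\lambda\bigl[(1-y)^{-q}-1\bigr].
\end{align*}
Thus $F^N\to F$ and $g^N\to-\rho$ uniformly on $[D_0,D_1]$. Since $F>0$ to the left of $\pi$, there are $\pi_N\to\pi$ with $F^N(\pi_N)\ge0$ for large $N$. Put
\[
h_N=\beta^{-1}\bigl|g^N(\pi_N)+F^N(\pi_N)+\rho(\pi)-F(\pi)\bigr|,\qquad c^{(N)}_t=c_te^{-h_N(T-t)} .
\]
Then $h_N\to0$ and $c^{(N)}\le c$.

Let all agents use $(\pi_N,c^{(N)})$. For any test portfolio, the drift rate of $Y^iR^{i,\phi}$ is at most
\[
-\beta\Bigl(\frac{\dot c_t}{c_t}+h_N-c^{(N)}_t\Bigr)+g^N(\pi_N)+F^N(\pi_N)\le0,
\]
and $Y^i_T/Y^i_{T-}=\varepsilon c_T^\beta\le1$. So the Euler inequalities hold. All indices $\kappa_i$ vanish, and the values
\[
v_i=\frac{xY^i_0}\gamma=\frac{x^{1-\beta}(c^{(N)}_0)^{-\beta}}\gamma
\]
are bounded in $N$.

For any prescribed $u_N>0$, Theorem \ref{main} gives a $u_N$-Nash equilibrium with payoffs within one of these values that equals the symmetric profile outside an event of probability $1/N$. In the symmetric profile, the idiosyncratic martingale part of $N^{-1}\sum_i\ln X^i_t$ has variance $O(1/N)$, uniformly in $t$, and the remaining terms converge to $\ln m_t$. Hence $(\pi,c)$ is a consistent limit.
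\end{proof}

\begin{rmk}[The role of jump risk]
In Lemma \ref{limit}, the restriction $\phi<1$ serves only to keep $R^\phi$ positive at a jump. If $\lambda=0$ and $\pi$ is interior, the same proof applies to every constant $\phi\in\mathbb R$. The first part of the last proof then forces $F(\pi)=0$. The underinvestment $\pi<\pi^*$ allowed by Theorem \ref{mf} is therefore due to the jumps. In the construction it enters through the term $\lambda^{-1}\int\ell\,d\mathcal N$ in Lemma \ref{rewards}, which rewards an agent for the wealth she retains just after her stock has crashed.
\end{rmk}

\begin{thebibliography}{99}
\bibitem{BWY} L. Bo, S. Wang and X. Yu, Mean field game of optimal relative investment with jump risk, \emph{Sci. China Math.} 67 (2024); arXiv:2108.00799.
\bibitem{DM} C. Dellacherie and P.-A. Meyer, \emph{Probabilities and Potential B}, North-Holland, 1982.
\bibitem{Djete} M. F. Djete, Large population games with interactions through controls and common noise: convergence results and equivalence between open-loop and closed-loop controls, arXiv:2108.02992.
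\bibitem{DLW} K. Du, G. Liang and Z. Wu, Robust Nash equilibria in competitive investment and consumption games with relative performance, arXiv:2611.36589.
\bibitem{FRZ} Z. Feinstein, B. Rudloff and J. Zhang, Dynamic set values for nonzero-sum games with multiple equilibriums, \emph{Math. Oper. Res.} 47 (2022).
\bibitem{Fischer} M. Fischer, On the connection between symmetric $N$-player games and mean field games, \emph{Ann. Appl. Probab.} 27 (2017).
\bibitem{Fu} G. Fu, Mean field portfolio games with consumption, \emph{Math. Financ. Econ.} 17 (2023); arXiv:2206.05425.
\bibitem{FH} G. Fu and U. Horst, Mean field portfolio games with Epstein--Zin preferences, arXiv:2505.07231.
\bibitem{IZ} M. \.I\c{s}eri and J. Zhang, Set values for mean field games, arXiv:2107.01661.
\bibitem{JLWZ} Y. Jiang, F. Li, Y. Wei and Z. Zheng, Mean field and N-agent games for optimal relative consumption-investment with jump risk and common noise, arXiv:2607.20845.
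\bibitem{KZ} C. Kardaras and G. \v Zitkovi\'c, Stability of the utility maximization problem with random endowment in incomplete markets, \emph{Math. Finance} 21 (2011).
\bibitem{KS} D. Kramkov and W. Schachermayer, The asymptotic elasticity of utility functions and optimal investment in incomplete markets, \emph{Ann. Appl. Probab.} 9 (1999).
\bibitem{Lacker} D. Lacker, A general characterization of the mean field limit for stochastic differential games, \emph{Probab. Theory Related Fields} 165 (2016).
\bibitem{LS} D. Lacker and A. Soret, Many-player games of optimal consumption and investment under relative performance criteria, \emph{Math. Financ. Econ.} 14 (2020).
\bibitem{LZ} D. Lacker and T. Zariphopoulou, Mean field and $n$-agent games for optimal investment under relative performance criteria, \emph{Math. Finance} 29 (2019).
\bibitem{LaZi} K. Larsen and G. \v Zitkovi\'c, Stability of utility-maximization in incomplete markets, \emph{Stochastic Process. Appl.} 117 (2007).
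\bibitem{Radner} R. Radner, Collusive behavior in noncooperative epsilon-equilibria of oligopolies with long but finite lives, \emph{J. Econom. Theory} 22 (1980).
\bibitem{Rietz} T. A. Rietz, The equity risk premium: a solution, \emph{J. Monetary Econ.} 22 (1988).
\end{thebibliography}

\end{document}
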